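# Lower Bounds for Progress Measures over Small Universal Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting algorithms solve a parity game with $n$ vertices by computing its least progress measure in a universal tree. We show that small trees make this measure expensive to compute. For every universal tree of height at least $n^{1/4}$ with at most $2^{n^{1/5}}$ leaves, strategy iteration with tree labels needs $n^{\Omega(\log n)}$ iterations in the worst case, whatever the pivot rule. This answers a question of Koh and Loho for all such trees. Suppose that the tree is also generated by an efficiently computable rule with $n^{o(1)}$ states, as the succinct tree of Jurdziński and Lazić is. Then no algorithm computes the least measure in time $n^{o(\log n)}$, unless the Exponential Time Hypothesis fails. Under the Strong Exponential Time Hypothesis, the exponent of lifting is optimal for the succinct tree.

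## 1 Introduction

In a parity game [6, 19], two players, Even and Odd, move a token through a finite graph whose vertices carry priorities. The parity of the least priority seen infinitely often decides the winner. These games are the algorithmic core of model checking for the modal $\mu$-calculus and of reactive synthesis.

One of the main techniques for solving them is *lifting*. Jurdziński's Small Progress Measures algorithm (SPM) [10] labels vertices with tuples of counters, and raises the labels until they form the *least progress measure*. After the quasi-polynomial algorithm of Calude et al. [3], Jurdziński and Lazić [11] showed that a quasi-polynomial set of labels suffices. In both cases the labels are the leaves of a *universal tree* [7]. No universal tree has polynomial size [5], and plain lifting can be forced through the entire tree.

This leaves room for algorithms that skip most of the tree. Gazda and Willemse [8] steer the lifting in SPM and assign the top label to whole attractors at once. Koh and Loho [13] fix a positional strategy for Odd and move directly to the least fixed point of the remaining one-player game. We call such a step a *jump*. They implement it in polynomial time for several trees, and ask whether some pivot rule makes the number of jumps smaller, possibly polynomial. Meanwhile, polynomial-time algorithms for parity games have been announced; see Comin [4], who builds on work of OpenAI and of Hajiaghayi and Mittal. Those algorithms approximate discounted values. They do not tell us whether lifting can be made polynomial, and we do not use them.

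Our starting point is the interpretation in [8] of the least small progress measure as the value of a game. The strategy with which Odd attains this value depends on the history of the play. A jump, however, uses only a positional strategy. How many positional strategies does it take to justify the least measure? For the perfect tree of height $h$, the exponential domain of SPM, we find that $h+1$ suffice.

Our *first* contribution is that every small universal tree behaves differently (Section 4). If the height is at least $n^{1/4}$ and there are at most $2^{n^{1/5}}$ leaves, some game with $n$ vertices requires $n^{\Omega(\log n)}$ jumps. The bound is unconditional, assumes nothing about the shape of the tree, and holds even if the strategies are chosen with unlimited computing power. For quasi-polynomial trees with $(\log n)^{\omega(1)}\le h\le n^{o(1)}$, the bound is $h^{(1-o(1))\log n}$, which the succinct tree of [11] matches.

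One may then look for steps that are stronger than jumps. Our *second* contribution rules these out, conditionally, for trees of the same height and size that are generated by an efficiently computable rule with $n^{o(1)}$ states (Section 5). In such a tree the least measure can decide the satisfiability of a circuit with $\Omega(\log^2 n)$ inputs. Under the Exponential Time Hypothesis (ETH) it therefore cannot be computed in time $n^{o(\log n)}$ by any method. In all our hard games every cycle is even, so the winner is obvious and only the measure is hard to find.

Several ingredients have precedents. Games or formulas that force a given tree appear in the work of Lehtinen and Boker [14] and of Arnold, Niwiński and Parys [2]. Lemma 2 is a tree version of Pajor's form of the Sauer–Shelah lemma [15], and is close to the counting in [5]. Proposition 1 determines a measure one coordinate at a time, in the spirit of Walukiewicz's signatures [18]. Section 5 uses the classical description of automata of polynomial growth [17], and the encoding of $k\log w$ bits by $k$ choices among $w$ from parameterised complexity [1].

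## 2 Preliminaries

### 2.1 Parity Games

A parity game $G$ is a finite directed graph in which every vertex has a successor, an owner (Even or Odd), and a priority in $\{0,\dots,2h\}$. The owner of the current vertex chooses the next one. Even wins a play if the least priority occurring infinitely often is even. A cycle is *even* if its least priority is even. Both players have positional winning strategies on their winning regions [6]. For a positional strategy $\tau$ of Odd, the game $G_\tau$ retains only the chosen edge at each vertex of Odd. Logarithms are binary.

### 2.2 Progress Measures and Universal Trees

A *tree* $U$ is rooted and ordered, with all leaves at depth $h$. Its number of leaves is $|U|$. We say *vertex* for games and *node* for trees. Nodes of equal depth are ordered from left to right. For a leaf $x$, let $x|_i$ be its ancestor at depth $i$. We write $x\ge_i y$ for $x|_i\ge y|_i$, and likewise $>_i$ and $=_i$. Two leaves *split at level $i$* if their ancestors agree at depth $i-1$ and differ at depth $i$. An extra label $\top$, with $\top|_i=\top$, is greater than every node.

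A *labelling* $\mu$ assigns a leaf or $\top$ to every vertex. An edge $v\to w$ is *progressive* if one of the following holds:

- $\mu(v)=\top$;
- $v$ has priority $2i$ and $\mu(v)\ge_i\mu(w)$;
- $v$ has priority $2i-1$ and $\mu(v)>_i\mu(w)$.

A labelling is a *progress measure* if every vertex of Even has a progressive edge and all edges leaving vertices of Odd are progressive. Above every labelling there is a pointwise least progress measure [13, Proposition 2.5]. We denote the least of all progress measures by $\mu^*$.

The tree $U$ is *$(n,h)$-universal* if every tree of height $h$ with at most $n$ leaves embeds in it, preserving parents and order. We use three standard facts [10, 7].

1. A play along progressive edges that avoids the label $\top$ is won by Even.
2. A graph whose cycles are all even has a labelling by tuples in $\mathbb N^h$ that makes all edges progressive.
3. If $U$ is $(n,h)$-universal and $G$ has at most $n$ vertices, then $\mu^*(v)=\top$ exactly when Odd wins from $v$.

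### 2.3 Lifting and Jumps

**Definition 1.** A *jump* with a positional strategy $\tau$ of Odd replaces a labelling $\mu$ by the least progress measure of $G_\tau$ above $\mu$. The *jump number* $J(G,U)$ is the least number of jumps that lead to $\mu^*$, starting with every vertex at the leftmost leaf.

Since $\mu^*$ is a progress measure of every $G_\tau$, these jumps never pass it. An ordinary lift achieves no more than a suitable jump. The algorithm of Koh and Loho [13, Algorithm 1] makes one initial jump and one jump per iteration, and returns $\mu^*$. Its pivot rule may switch only to edges that are not progressive. Hence it takes at least $J(G,U)-1$ iterations under every pivot rule.

*Conventions.* A game with priorities at most $2h'$, where $h'<h$, behaves over $U$ exactly as over $U$ cut off at depth $h'$. Cutting preserves universality and does not increase the number of leaves. Replacing priority $p$ by $2h-p$ gives the max-parity convention of [11, 13]. Cutting at depth $h-1$ first avoids priority $0$ there, which [13] omits. If an algorithm selects its tree from the number of vertices or priorities, we pad our games with a disjoint component.

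## 3 Patterns and Chains

We first express the shape of a tree by a game.

**Definition 2.** A *pattern* of size $M$ is a word $P=I_1\cdots I_{M-1}$ whose letters are nonempty intervals of levels. A single level $i$ stands for the interval $(i-1,i]$. A *copy* of $P$ is a sequence of leaves $x_1<\dots<x_M$ in which $x_r$ and $x_{r+1}$ split at a level in $I_r$. A node *hosts* $P$ if there is a copy of $P$ below it.

A node that hosts $P$ hosts every factor of $P$. If all levels in $P$ exceed $a$, then each copy lies below a single node of depth $a$. Choosing one level from each letter describes a tree with $M$ leaves. So the root of an $(n,h)$-universal tree hosts every pattern of size at most $n$.

Unless stated otherwise, the vertices we construct belong to Odd and have priority $2h$. To give such a vertex $u$ the *requirement* $u\ge_i v$, we add a new successor of $u$, with priority $2i$, whose only successor is $v$. For the requirement $u>_i v$ we use priority $2i-1$. If both new edges are progressive and $\mu(u)\neq\top$, then the labels of $u$ and $v$ satisfy the inequality. Conversely, if they satisfy it, both edges become progressive when the new vertex receives the label of $u$.

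**Definition 3.** The *chain* of $P$ has vertices $u_1,\dots,u_M$. For each letter $I_r=(b,b']$ it has the requirements
$$u_{r+1}>_{b'}u_r\qquad\text{and}\qquad u_r\ge_b u_{r+1}.$$
It also has one *link*, which is a requirement of $u_1$ towards a vertex outside the chain.

A chain has $3M-1$ vertices, counting those of its requirements. Each of its simple cycles consists of $u_r$, $u_{r+1}$ and the two requirements between them, and is even. In a progress measure, either all $u_r$ have label $\top$ or their labels form a copy of $P$. Every copy of $P$ satisfies all the requirements other than the link.

**Example 1.** The pattern $2\,1\,2$ describes the complete binary tree of height two. Odd can traverse its chain from end to end and back, provided that Odd remembers the direction. Under a positional strategy, every cycle in the chain involves just two neighbours, and so witnesses a single split.

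We build games by starting with one vertex with a self-loop and appending chains linked to earlier vertices. Appending does not change $\mu^*$ on the earlier vertices, as they cannot reach the new ones. A vertex *points at* a node if its label in $\mu^*$ lies below that node. The initial vertex points at the root.

**Lemma 1.** *Let all levels of $P$ exceed $a$, and let $b\le a$. Append the chain of $P$ with link $u_1\ge_b v$ or $u_1>_b v$. Call a node of depth $a$ eligible if its leaves satisfy the link with respect to $\mu^*(v)$. Then $u_1$ points at the first eligible node that hosts $P$. If there is none, its label is $\top$.*

*Proof.* If $\mu^*(u_1)\ne\top$, the labels of the chain form a copy of $P$ below an eligible node. Conversely, every such copy extends the least measure of the earlier vertices to a progress measure. ∎

Suppose that $v$ points at a node $y$ of depth $b$. One chain with link $\ge_b$ yields a vertex pointing at the first host of $P$ among the descendants of $y$ at depth $a$, if there is one. A second chain, linked to the first by $>_a$, points at the second such host, if there is one.

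## 4 The Number of Jumps

### 4.1 The perfect tree

We begin by showing that a lower bound must make some assumption on the tree.

**Proposition 1.** *If $U$ is the perfect $n$-ary tree of height $h$ and $G$ has at most $n$ vertices, then $J(G,U)\le h+1$.*

*Proof.* Regard leaves as tuples. The measure $\mu^*$ is least even among measures with labels in $\mathbb N^h\cup\{\top\}$. Indeed, renumbering the used children of each node as $0,1,\dots$ turns such a measure into one over $U$ without raising a label.

A first jump, with a winning strategy of Odd, gives $\mu=_0\mu^*$ at all vertices. Assume that $\mu\le\mu^*$ and $\mu=_{i-1}\mu^*$. We show that one more jump gives agreement at depth $i$.

For a node $y$ of depth $i$ that is not a first child, let $y^-$ be the preceding sibling, and let $Y=\{v:\mu^*(v)|_i=y\}$. Call an edge $v\to w$, where $v\in Y$ has priority $p$, *safe* in these cases:

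- $p\le 2i-2$ and the edge is progressive for $\mu^*$;
- $p=2i-1$ and $\mu^*(w)|_i<y^-$;
- $p\ge 2i$ and $\mu^*(w)|_i\le y^-$.

Call it *inner* if $p\ge 2i$ and $w\in Y$. All other edges from $Y$ are *bad*. Consider the game on $Y$ in which a safe edge wins for Even, a bad edge wins for Odd, and infinite plays along inner edges are decided by parity.

Suppose that Even wins on a nonempty set $D$, and fix a positional winning strategy there. The inner edges that it allows on $D$ form only even cycles. Relabel $D$ with the prefix $y^-$, followed by suffixes that make these edges progressive. If $i<h$, add $n$ to the first coordinate of each suffix. Safe edges from $D$ are now progressive too. Progressive edges from outside $D$ remain so, because labels have only decreased. This contradicts the minimality of $\mu^*$.

So Odd wins on all of $Y$, with a positional strategy. Combine these strategies, over all $y$, into a strategy $\tau$, and let $\nu$ be the result of the jump with $\tau$. Then $\mu\le\nu\le\mu^*$.

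Suppose that some vertices satisfy $\nu(v)|_i<\mu^*(v)|_i$. Among them, first minimise $\nu(v)|_i$ and then maximise $\mu^*(v)|_i$. The resulting set $Z$ lies in one of the sets $Y$, and $\nu(v)|_i\le y^-$ on $Z$. No bad edge $v\to w$ from $Z$ is progressive for $\nu$:

- For $p\le 2i-2$, this follows from $\nu=_{i-1}\mu^*$.
- For $p=2i-1$, we would have $\nu(w)|_i<\nu(v)|_i\le y^-\le\mu^*(w)|_i$, against the choice of $Z$.
- For $p\ge 2i$, we would have $\nu(w)|_i\le\nu(v)|_i<y<\mu^*(w)|_i$, again against the choice of $Z$.

Inner edges from $Z$ that are progressive for $\nu$ stay in $Z$. So Even defeats $\tau$ in the game on $Y$ by following $\nu$, a contradiction. ∎

The algorithm of [13] can imitate a jump with $\tau$ in at most $n$ iterations, by switching to edges of $\tau$ as long as one of them is not progressive. Over the perfect tree it therefore always has a run of at most $n(h+1)$ iterations. We claim only that this run exists.

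### 4.2 Key observation

A chain comes to rest only in a node that hosts its whole pattern. By Example 1, though, a jump can be stopped by nodes that merely contain each split of the pattern somewhere. We want a long stretch of nodes of the second kind that contains none of the first kind.

We will choose patterns whose hosts have quasi-polynomially many descendants of the second kind. If every host also contained two hosts of the next pattern, the tree would be exponentially large. So in a small tree some host contains the stretch that we want.

### 4.3 A long stretch without hosts

Fix an $(n,h)$-universal tree $U$, and positive integers $q,k$ with $|U|<2^q$ and $6q^2h2^k\le n$. Put
$$W=\Big\lfloor \frac h{q+1}\Big\rfloor,\qquad N=\binom Wk,\qquad M=qh2^k,\qquad a_j=jW\quad(0\le j\le q+1).$$
We assume $W\ge k$, as otherwise the bound below is trivial. A node of depth $a$ is *fertile* if, for every level $i\in(a,h]$, two leaves below it split at level $i$.

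Fix $j\le q$. For $S\subseteq(a_j,a_{j+1}]$ we define a pattern $B(S)$. The word $B(\emptyset)$ lists the levels $a_{j+1}+1,\dots,h$ in order. For nonempty $S$ with least element $i$,
$$B(S)=B(S\setminus\{i\})\;\,i\;\,B(S\setminus\{i\}).$$
The size of $B(S)$ is at most $h2^{|S|}$.

**Lemma 2.** *For a node $y$ of depth $a_j$, the number of sets $S$ such that $y$ hosts $B(S)$ is at most the number of fertile descendants of $y$ at depth $a_{j+1}$.*

*Proof.* We prove this for nodes of every depth $b\in[a_j,a_{j+1}]$ and sets $S\subseteq(b,a_{j+1}]$, by downward induction on $b$. If $b=a_{j+1}$, the only set is $\emptyset$, and a host of $B(\emptyset)$ is fertile.

Otherwise, take $S'\subseteq(b+1,a_{j+1}]$. If $y$ hosts $B(S')$, then some child of $y$ hosts $B(S')$. If $y$ hosts $B(S'\cup\{b+1\})$, then at least two children host $B(S')$. So these two sets together contribute at most the number of children hosting $B(S')$. Sum over $S'$ and apply the inductive hypothesis to the children. ∎

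**Lemma 3.** *For each $j\le q$ there is a pattern $P_j$ of size at most $M$, whose letters are single levels exceeding $a_j$, with the following property. Every host of $P_j$ at depth $a_j$ has at least $N/2$ fertile descendants at depth $a_{j+1}$.*

*Proof.* Choose $k$-element subsets $S_1,\dots,S_q$ of $(a_j,a_{j+1}]$ independently and uniformly. Concatenate $B(S_1),\dots,B(S_q)$, separated by the letter $a_j+1$. The resulting pattern has size at most $M$.

Consider a node of depth $a_j$ with fewer than $N/2$ fertile descendants at depth $a_{j+1}$. By Lemma 2 it hosts a given $B(S_r)$ with probability less than $1/2$. So it hosts the concatenation with probability less than $2^{-q}$. There are fewer than $2^q$ nodes of depth $a_j$, so for some choice none of these nodes is a host. ∎

A *stretch* is a sequence of consecutive nodes of equal depth.

**Lemma 4.** *For some $j<q$ there are a stretch $R$ at depth $a=a_{j+1}$ and a game built from at most $2q$ chains, each for a pattern of size at most $M$, such that:*

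1. *$R$ contains at least $(N-2)/4$ fertile nodes and no host of $P_{j+1}$;*
2. *the last chain is that of $P_{j+1}$, and its first eligible node is the first node of $R$.*

*Proof.* The root $y_0$ hosts $P_0$, since $M\le n$. Suppose that $y_j$ has depth $a_j$ and hosts $P_j$. If at least two descendants of $y_j$ at depth $a_{j+1}$ host $P_{j+1}$, let $y_{j+1}$ be whichever of the first two has fewer leaves. Then $y_j$ has at most $|U|/2^j<2^{q-j}$ leaves, so the descent stops at some $j<q$. By Lemma 1, at most $2j$ chains give a vertex $v$ pointing at $y_j$.

By Lemma 3, $y_j$ has at least $N/2$ fertile descendants at depth $a$. At most one of its descendants at that depth hosts $P_{j+1}$. If none does, let $R$ consist of all of them. Otherwise let $R$ consist of those before the host or those after it, whichever part has more fertile nodes. This gives item 1.

If $R$ starts at the first descendant of $y_j$, append the chain of $P_{j+1}$ with link $u_1\ge_{a_j}v$. If $R$ starts after the host, this chain points at the host. In that case append a second chain of $P_{j+1}$, linked to the first by $>_a$. ∎

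### 4.4 The lower bound

**Theorem 1.** *Let $U$ be an $(n,h)$-universal tree, and let $q,k$ be positive integers with $|U|<2^q$ and $6q^2h2^k\le n$. There is a game $G$ with at most $n$ vertices, all owned by Odd, in which every cycle is even, such that*
$$J(G,U)\ \ge\ \frac1{2n}\left(\binom{\lfloor h/(q+1)\rfloor}{k}-2\right).$$

*Proof.* We may assume $N>2$. Take the game of Lemma 4. It has at most $1+2q(3M-1)\le n$ vertices, and its cycles are even. Let $C$ be the set of all vertices of its last chain, including those of the requirements and the link. Let $f_1<\dots<f_F$ be the fertile nodes of $R$. Say that a labelling *has not passed* $f_r$ if the label of every vertex in $C$ has its ancestor of depth $a$ at or before $f_r$.

*Claim.* If $\mu\le\mu^*$ has not passed $f_r$, and $r+3M\le F$, then the result of any jump from $\mu$ has not passed $f_{r+3M}$.

Let $\tau$ be the strategy of the jump. It suffices to exhibit a progress measure $\nu\ge\mu$ of $G_\tau$ that has not passed $f_{r+3M}$. Outside $C$, let $\nu=\mu^*$. No edge enters $C$, so all edges leaving these vertices are progressive. In $G_\tau$ every vertex has exactly one successor, and hence the cycles are disjoint. We label $C$ in three steps.

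1. A cycle in $C$ belongs to one letter $i$ of $P_{j+1}$ and to two neighbours $u_s,u_{s+1}$. As $f_{r+1}$ is fertile, it has leaves $x<x'$ that split at level $i$. Give $x$ to $u_s$ and its requirement on the cycle. Give $x'$ to $u_{s+1}$ and its requirement on the cycle. All four edges are progressive.
2. Give the vertex of the link any leaf below $f_{r+1}$. Its edge is progressive, since all nodes of $R$ are eligible.
3. Every other vertex of $C$ first reaches a vertex labelled in step 1 or 2 after $e$ edges, for some $1\le e<3M$. Give it any leaf below $f_{r+1+e}$. Its label exceeds that of its successor already at depth $a$, and its priority is at least $2a$. So its edge is progressive.

All these labels lie to the right of $f_r$, so $\nu\ge\mu$. This proves the claim.

The initial labelling has not passed $f_1$. After $T$ jumps with $1+3MT\le F$, the labelling has therefore not passed $f_F$. By Lemmata 1 and 4, however, $\mu^*$ places $u_1$ beyond $R$. Hence
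$$J(G,U)\ge\frac F{3M}\ge\frac{N-2}{12M}\ge\frac{N-2}{2n}.\qquad∎$$

**Corollary 1.** *Let $U_n$ be $(n,h)$-universal trees, with $h=h(n)$. There are games with $n$ vertices on which strategy iteration over $U_n$ takes the following number of iterations under every pivot rule:*

1. *$n^{\Omega(\log n)}$, if $h\ge n^{1/4}$ and $|U_n|\le 2^{n^{1/5}}$;*
2. *at least $h^{(1-o(1))\log n}$, if $(\log n)^{\omega(1)}\le h\le n^{o(1)}$ and $|U_n|\le 2^{(\log n)^{O(1)}}$.*

*Proof.* We use $\binom Wk\ge(W/k)^k$. For item 1, cut the tree at depth $\lfloor n^{1/4}\rfloor$, and take $q=\lfloor n^{1/5}\rfloor+1$ and $k=\lfloor\frac14\log n\rfloor$. Then $W=\Theta(n^{1/20})$. For item 2, take $q=(\log n)^{O(1)}$ and the largest admissible $k$. Then $k=(1-o(1))\log n$ and $W/k=h^{1-o(1)}$. ∎

Every iteration raises a label, so there are at most $n|U_n|$ of them. For the succinct tree, in the range of item 2, this is $h^{(1+o(1))\log n}$ (see Example 2). So item 2 is tight.

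## 5 Hardness of the Least Progress Measure

The games of Theorem 1 exploit the weakness of positional strategies, and another algorithm might handle them well. We now give a lower bound that concerns only the output. It requires some regularity in the tree.

**Definition 4.** A *generator* has finitely many states, one of them initial, and a nonempty list of states for each state. It generates a tree of height $h$ as follows. The root carries the initial state, and the children of a node carry the entries of the list of its state. The generator may depend on $n$.

**Example 2.** The succinct tree [11] has states $0,\dots,L$, where $L=\lceil\log n\rceil$ is initial. The list of state $g$ has an entry $g-|s|$ for each binary string $s$ of length at most $g$, in the order used in [11]. That paper also allows tuples shorter than $h$. They correspond to one further state, which heads every list and lists only itself. By [11, Lemmata 1 and 6], the tree is $(n,h)$-universal and has at most $2^L\binom{L+h+1}{h}$ leaves. The tree underlying the algorithm of Parys [16, 12] also has a generator with $O(\log n)$ states.

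### 5.1 Circuits as games

We first give an operational reading of one label: it is the leftmost leaf whose surroundings satisfy a monotone circuit.

Let $P$ be a pattern whose levels exceed $i$. The *left probe* for $(i,P)$ is true at a leaf $x$ if some left sibling of $x|_i$ hosts $P$. The *right probe* is defined in the same way with right siblings. Let $K$ be a monotone circuit whose inputs are probes, and let $v$ be a vertex pointing at a node $y$ of depth $a$. We append the following vertices to the game.

- A vertex $z$, with the requirement $z\ge_a v$ and an edge to the output gate of $K$.
- A vertex for each gate, with edges to its inputs. Disjunctions belong to Even and conjunctions to Odd.
- For each left probe, the chain of $P$ with link $u_1\ge_{i-1}z$, and an input vertex of priority $2i-1$ with an edge to $u_1$.
- For each right probe, the chain of $P$ with link $u_1>_i z$, and an input vertex of priority $2i-2$ with an edge to $u_1$.

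A simple cycle through $z$ uses one probe, and its least priority is $2i-2$. So all cycles are still even.

**Lemma 5.** *The label $\mu^*(z)$ is the leftmost leaf $x$ with $x|_a\ge y$ at which $K$ is true. If there is no such leaf, it is $\top$.*

*Proof.* Let $x$ be such a leaf. Give the label $x$ to $z$, to its requirement, and to all gates and inputs that are true at $x$. Place the chain of each true probe on a copy of its pattern in a witnessing sibling. Give $\top$ to all other new vertices. This is a progress measure, so $\mu^*(z)\le x$.

Conversely, let $x=\mu^*(z)\ne\top$. The requirement of $z$ gives $x|_a\ge y$. Consider an input vertex whose label is at most $x$. For a left probe we get $x>_i\mu^*(u_1)\ge_{i-1}x$. For a right probe we get $x\ge_{i-1}\mu^*(u_1)>_i x$. In both cases the chain lies below a sibling of $x|_i$ on the required side, so the probe is true at $x$. By induction over the circuit, every gate with label at most $x$ is true at $x$. The output gate is one of them. ∎

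To evaluate an arbitrary circuit we need negations, and thus probes that exclude one another. The small size of the tree will supply them.

### 5.2 Ranks

Let $U$ be an $(n,h)$-universal tree that has a generator with $t$ states, and suppose that
$$|U|<2^{\lfloor h/t\rfloor-1}.\tag{1}$$
Consider the graph on the reachable states with one edge for each list entry. A state is *cyclic* if it lies on a cycle of this graph.

No state has two entries in its own strongly connected component. If it had, every node with that state and with at least $t$ levels below it would have two disjoint descendants with the same state within $t$ levels. The state occurs at a depth less than $t$, so this would contradict (1). Hence the components of cyclic states are simple cycles.

The *rank* of a state is the largest number of these cycles visited by a path starting in it, minus one. Nodes inherit rank and cyclicity from their states. The following properties hold.

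- **(R1)** No entry in the list of a state has a larger rank than the state, and some entry has the same rank.
- **(R2)** A cyclic state of rank $j$ has exactly one entry of rank $j$, namely its successor on the cycle. If $j\ge1$, some state on this cycle has an entry of rank $j-1$.
- **(R3)** A path of at least $t$ edges along which the rank is constant ends in a cyclic state.

The first two follow from the definition of rank. For the third, the path repeats a state and so meets a cycle, which it cannot leave by (R2).

Fix positive integers $k,\ell$, put $w=2^\ell$, and assume that $2^k\le n$ and $3ktw\le h$. For $0\le j\le k$ let $b_j=h-2tj$. Define patterns $T_j$ of size $2^j$ by letting $T_0$ be the empty word and
$$T_j=T_{j-1}\;\,(b_j+t,\;b_{j-1}]\;\,T_{j-1}.$$

**Lemma 6.** *A node of depth at most $b_j$ hosts $T_j$ if and only if its rank is at least $j$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial.

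Suppose that the rank is $r\ge j$. Follow children of rank $r$ down to depth $b_j+t$. By (R3) we are then on a cycle, and its length is at most $t$. By (R2), at some level in $(b_j+t,b_{j-1}]$ the path along the cycle meets siblings of ranks $r$ and $r-1$. Both host $T_{j-1}$, which gives a copy of $T_j$.

Suppose instead that a node $y$ of rank at most $j-1$ hosts $T_j$. The two halves of the copy lie below distinct children of a node $y'$ of depth at least $b_j+t$. These children have depth at most $b_{j-1}$, so their ranks are at least $j-1$. The rank is therefore constantly $j-1$ from $y$ to $y'$. By (R3) the node $y'$ is cyclic, yet it has two children of its own rank. This contradicts (R2). ∎

**Lemma 7.** *There is a node $y$ of rank exactly $k$ and of depth $a\le t$ such that at most $2t$ chains of $T_k$ give a vertex pointing at $y$. The chains can be computed from the generator in time polynomial in $n$, $h$ and the size of the generator.*

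*Proof.* The root hosts $T_k$ by universality, so its rank is at least $k$. While the current node has rank greater than $k$, consider its children of rank at least $k$. If there is just one, move to it. Otherwise move to one of the first two whose state lies outside the component of the current state.

This walk cannot complete a cycle of rank $r>k$. Indeed, by (R2) some state on the cycle has a second entry of rank at least $k$, and there the walk leaves the cycle. So no state repeats, and the walk reaches rank $k$ within $t$ steps. By Lemma 6, every step goes to the first or second child that hosts $T_k$. By Lemma 1, it costs at most two chains. ∎

### 5.3 The reduction

Take the node $y$ of Lemma 7. Divide the levels that follow depth $a$ into $k$ *stages*, numbered $k,k-1,\dots,1$ from the top. Each stage starts with $t$ idle levels, followed by $w$ *blocks* of $t$ levels each, numbered $0,\dots,w-1$. The stages end at depth at most $b_k$, because
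$$t+kt(w+1)+2kt\le kt(w+4)\le 3ktw\le h.$$

The *signal* $e(j,c)$ is the disjunction of the left and right probes for $(i,T_j)$, over all levels $i$ in block $c$ of stage $j$. By Lemma 6, it is true at $x$ exactly when, for some such $i$, the node $x|_i$ has a sibling of rank at least $j$.

**Lemma 8.**

1. *For all $c_1,\dots,c_k\in\{0,\dots,w-1\}$ there is a leaf below $y$ at which every $e(j,c_j)$ is true.*
2. *If every stage has a true signal at some leaf $x$ below $y$, then every stage has exactly one true signal at $x$.*

*Proof.* For item 1, we enter stage $j$ at a node of rank $j$ and follow children of that rank. After the idle levels we are on a cycle. Within block $c_j$ the cycle offers a child of rank $j-1$, which we take. Its sibling on the cycle has rank $j$, so $e(j,c_j)$ is true. We keep rank $j-1$ until the stage ends.

For item 2, we show by downward induction on $j$ that the path to $x$ enters stage $j$ with rank at most $j$. This holds for $j=k$. Let $i$ be the first level in a block of stage $j$ at which $x|_i$ has a sibling of rank at least $j$. Then the rank is constantly $j$ from the start of the stage to $x|_{i-1}$, so $x|_{i-1}$ is cyclic by (R3). By (R2) the sibling is its only child of rank $j$. Hence $x|_i$ has rank at most $j-1$. So no later signal of stage $j$ is true, and the next stage is entered with rank at most $j-1$. ∎

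**Theorem 2.** *There is an absolute constant $\gamma\geq1$ with the following property. Let $U$ be an $(n,h)$-universal tree that has a generator with $t$ states and satisfies (1). Let $\varphi$ be a Boolean circuit with $k\ell$ inputs and $s$ gates, where $3kt2^\ell\le h$ and $\gamma(h2^k+s)\le n$. In time polynomial in $n$ and the size of the generator, one can construct a game with at most $n$ vertices and only even cycles, two vertices $z,v$, and a depth $a$, such that*
$$\varphi\text{ is satisfiable}\iff\mu^*(z)=_a\mu^*(v).$$

*Proof.* Let $v$ point at $y$, as in Lemma 7. Index the inputs of $\varphi$ by pairs $(j,\beta)$ with $1\le j\le k$ and $1\le\beta\le\ell$. Push all negations to the inputs, which at most doubles the number of gates. Replace the positive literal $(j,\beta)$ by the disjunction of the signals $e(j,c)$ for which bit $\beta$ of $c$ is one. Replace the negative literal by the disjunction of the other signals of stage $j$. Let $K$ be the conjunction of the resulting monotone circuit with $\bigwedge_j\bigvee_c e(j,c)$.

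If $K$ is true at a leaf below $y$, then by item 2 of Lemma 8 each stage has exactly one true signal. The literals then describe an assignment, and it satisfies $\varphi$. Conversely, item 1 turns a satisfying assignment into a leaf below $y$ at which $K$ is true. By Lemma 5, such a leaf exists exactly when $\mu^*(z)$ lies below $y$.

The probes take $\sum_j 2wt\cdot3\cdot2^j\le12wt2^k$ vertices. The chains of Lemma 7 take at most $6t2^k$, and the gates take $O(kw+s)$. The total is $O(h2^k+s)$. ∎

We recall the two hypotheses from [9]. ETH implies that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$. The Strong Exponential Time Hypothesis (SETH) says that for every $\varepsilon>0$ there is a clause width for which SAT cannot be solved in time $O(2^{(1-\varepsilon)m})$. An algorithm *computes* a measure if it outputs the path in the tree to each label other than $\top$.

**Corollary 2.**

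1. *Let $U_n$ be $(n,h)$-universal trees with $n^{1/4}\le h\le n$ and $|U_n|\le2^{n^{1/5}}$. Suppose that they have generators with $n^{o(1)}$ states, computable in time polynomial in $n$. Under ETH, no algorithm computes the least progress measure over $U_n$ of games with $n$ vertices in time $n^{o(\log n)}$.*
2. *Under SETH, for no $\varepsilon>0$ can the least progress measure over the succinct $(n,h)$-universal tree $U$ be computed in time $n^{O(1)}|U|^{1-\varepsilon}$ for all games with $n$ vertices and all $h\le n$.*

*Proof.* For item 1, cut the tree at depth $\lfloor n^{1/4}\rfloor$. Take $k=\lfloor\frac12\log n\rfloor$ and $\ell=\lfloor\frac15\log n\rfloor$. Given a 3-CNF with $m$ variables, choose $n=2^{O(\sqrt m)}$ with $k\ell\ge m$, and add unused inputs. For large $m$ all conditions of Theorem 2 hold. Time $n^{o(\log n)}$ is then $2^{o(m)}$.

For item 2, let $h=2^{\lfloor\sqrt{\log n}\rfloor}$. By Example 2, we have $t=O(\log n)$ and $\log|U|\le(1+o(1))(\log n)^{3/2}$, so (1) holds. We can take $k=\log n-\log h-O(1)$ and $\ell=\log h-O(\log\log n)$, which gives $k\ell=(1-o(1))(\log n)^{3/2}$. Given a CNF of fixed width with $m$ variables, choose the least power of two $n$ with $k\ell\ge m$. The formula has size polylogarithmic in $n$, so Theorem 2 applies. Since $n=2^{o(m)}$ and $|U|\le2^{(1+o(1))m}$, the assumed algorithm decides satisfiability in time $2^{(1-\varepsilon+o(1))m}$, for every width. ∎

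Plain lifting takes time $n^{O(1)}|U|$. Under SETH, its exponent is therefore optimal for the object that it computes.

## 6 Conclusions and Future Work

We have obtained two lower bounds for $(n,h)$-universal trees of height at least $n^{1/4}$ with at most $2^{n^{1/5}}$ leaves.

1. Over every such tree, reaching the least progress measure can take $n^{\Omega(\log n)}$ jumps, so no pivot rule makes strategy iteration polynomial. Over the perfect tree, $h+1$ jumps suffice.
2. If the tree also has an efficiently computable generator with $n^{o(1)}$ states, then under ETH the least progress measure cannot be computed in time $n^{o(\log n)}$ by any algorithm.

Both results concern algorithms that compute the least measure. They do not apply to an algorithm that stops as soon as it knows the winner, or that returns a different progress measure. We have not treated the play summaries of [3].

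The second result covers fewer trees than the first, and we do not know whether its regularity assumption can be removed. It would also be interesting to know whether Theorem 1 has an analogue, for all small trees, when a jump may use a strategy with polynomial memory.
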